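# A Short Proof That Neighbor-Joining Has $l_\infty$ Radius 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atteson proved that the neighbor-joining method of Saitou and Nei recovers a weighted binary tree whenever every input distance is in error by less than half the length of the shortest edge. We give a short, self-contained proof. The difference between the scores of two pairs is a sum with one term for each remaining leaf, and two elementary estimates of distances to a path determine its sign. The proof needs the error bound only relative to the shortest internal edge, and it allows arbitrary tie-breaking and any convex weights in the update step.

**Key Words.** Phylogenetic reconstruction, Neighbor-joining, Safety radius, Tree metrics.

## 1. Introduction

A distance-based method of phylogenetic reconstruction receives estimates of the distances between species and tries to return the tree on which those species evolved. Since the estimates are inexact, one wants to know how much error a method can absorb. For the neighbor-joining method NJ of Saitou and Nei [SN], [SK], Atteson [A] gave the answer. If the true tree is binary and each error is less than half the length of its shortest edge, then NJ returns the true topology. No method can guarantee this with a larger constant.

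The difficult step is to show that the pair of leaves selected by NJ has a common adjacent vertex in the true tree. Atteson does this by expanding the score in the edge lengths and comparing coefficients over several classes of edges. Elias and Lagergren [EL] shortened the argument, and Mihaescu, Levy, and Pachter [MLP] deduced the theorem from a more general one about quartets. Weller [W] gave a simple geometric proof for distances without error.

Here we compare two scores one leaf at a time, using an identity found in Levy and Pachter [LP]. Let $\mu$ be the length of the shortest internal edge. Given a wrong pair, we choose a correct pair to compete with it. If the pairs overlap, each remaining leaf favors the correct pair by at least $2\mu$, and its contribution involves four distances. If they are disjoint, the remaining leaves favor the correct pair by at least $3\mu$ on average, and each contribution involves six distances. In both cases, errors smaller than $\mu/2$ cannot reverse the comparison.

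Section 2 fixes notation, and Section 3 states the results and compares the proof with earlier ones. Section 4 reduces the problem to a single selection step. Section 5 treats the ADDTREE method and is not needed for NJ. The main argument is Lemma 4 in Section 6. No result from the literature is assumed in any proof.

## 2. Some Notation

DEFINITION 1. A tree $T$ is *binary* if each vertex has degree 1 (a *leaf*) or degree 3 (an *internal vertex*). We write $L$ for its set of leaves, also called *taxa*, and we assume $n=|L|\ge 3$. An edge is *internal* if both its ends are internal. The two components of $T-e$ are the *sides* of the edge $e$. Two leaves are *neighbors* if they are adjacent to a common vertex. The path between leaves $i$ and $j$ is denoted by $P_{i,j}$. Two trees have the same *topology* if some isomorphism between them fixes every leaf.

DEFINITION 2. A *weighted* tree has a length $\ell(e)\ge 0$ on each edge. For vertices $x$ and $y$, let $D_{xy}$ be the length of the path between them, and for a path $P$ let $D(x,P)=\min_{y\in P}D_{xy}$. When $n\ge4$, we write $\mu$ for the least length of an internal edge. A *distance matrix* $\hat D$ is a nonnegative symmetric matrix indexed by $L$ with zero diagonal. Its *error* is $\|\hat D-D\|_\infty=\max_{x,y\in L}|\hat D_{xy}-D_{xy}|$.

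We use two elementary facts about trees.

LEMMA 1. *In a weighted binary tree:*

(a) *$D_{xi}+D_{xj}-D_{ij}=2D(x,P_{i,j})$ for distinct leaves $x,i,j$.*

(b) *Each side of an internal edge $e$ contains a pair of neighbors.*

PROOF. For (a), let $p$ be the vertex at which the path from $x$ to $i$ first meets $P_{i,j}$. Then $D_{xi}=D_{xp}+D_{pi}$, $D_{xj}=D_{xp}+D_{pj}$, $D_{ij}=D_{pi}+D_{pj}$, and $D(x,P_{i,j})=D_{xp}$. For (b), take an internal vertex on the given side that is the greatest number of edges away from $e$. The two adjacent vertices beyond it are leaves. □

## 3. Discussion

### 3.1. *Recovering the True Tree*

DEFINITION 3. A method has *$l_\infty$ radius $\alpha$* if it returns the topology of a weighted binary tree $T$ on every input with $\|\hat D-D\|_\infty<\alpha\min_e\ell(e)$. We call $\hat D$ *nearly additive* for $T$ if

$$\|\hat D-D\|_\infty<\ell(e)/2\qquad\text{for every internal edge } e \text{ of } T.$$

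In [A] near additivity is required for all edges. The weaker requirement used here is also standard (see [GS]). A method which succeeds on all nearly additive inputs has $l_\infty$ radius $\frac12$. As observed in [A], this cannot be improved.

LEMMA 2. *If $\alpha>\frac12$, then no method has $l_\infty$ radius $\alpha$, even for one fixed $n\ge 4$.*

PROOF. Take a binary tree with all edges of length 1 and an internal edge $e$. Exchange a subtree hanging from one end of $e$ with a subtree hanging from the other end. This gives a different topology, with distances $D'$. A path between two leaves changes only by gaining or losing $e$, so $\|D-D'\|_\infty\le1$. The input $(D+D')/2$ is then within $\frac12$ of both trees, and a method cannot return both. □

The two methods below are defined in Sections 4–6. The first theorem is Theorem 2 of [A]. The second, which is our subject, is Theorem 4 of [A].

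THEOREM 2. *If $\hat D$ is nearly additive for a weighted binary tree $T$, then ADDTREE returns the topology of $T$.*

PROOF. Given in Section 5. □

THEOREM 3. *If $\hat D$ is nearly additive for a weighted binary tree $T$, then NJ returns the topology of $T$, for any tie-breaking and any update weights $\lambda\in[0,1]$. In particular, NJ attains the optimal $l_\infty$ radius $\frac12$.*

PROOF. Given in Section 6. □

We do not treat the separate results of [A] on recovering individual long edges.

### 3.2. *Earlier Proofs*

Most of the ingredients below are known.

- The reduction to one selection step is from [A], as is the idea of beating a wrong pair with a pair of neighbors from a small part of the tree.
- The case of overlapping pairs in Lemma 4 is the Visibility Lemma of [EL].
- The identity in Lemma 3 appears in [LP, proofs of Lemma 31 and Proposition 34], where it is applied to Kalmanson matrices. A quartet form of it appears in [MLP, proof of Theorem 16]. Both papers also offset leaves in a small part against leaves outside it.
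- Reading the score as a sum of distances to a path is the viewpoint of [W].

What we add is the pair of estimates (4) and (5), whose unknown term $h$ cancels on averaging. They take the place of the formula for the coefficient of each edge in the score and of the classification of edges that follows it [A, Lemmas 10 and 11]. The perturbation bound [A, Lemma 12] becomes a count of the entries in a single term. The proof in [EL] first establishes the Visibility Lemma and then makes a further comparison of edge coefficients for leaves without neighbors. Here one construction serves both cases, no coefficients are computed, and only two edges are singled out. The proof in [MLP] yields a more general theorem, but it requires a reformulated score, two systems of quartet inequalities, and several identities between quartet weights. None of these is needed here.

## 4. Neighbor-Joining Methods

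### 4.1. *The Methods*

A neighbor-joining method is specified by a rule for selecting a pair of taxa from a distance matrix. On three taxa it returns the unique binary tree. On $n\ge 4$ taxa it proceeds as follows.

1. Select a pair $a,b$.
2. Choose $\lambda\in[0,1]$ and replace $a,b$ by a new taxon $u$, keeping all other distances and setting
$$\hat D'_{ux}=\lambda\hat D_{ax}+(1-\lambda)\hat D_{bx}\qquad(x\in L-\{a,b\}).\tag{1}$$
3. Run the method on $\hat D'$, and attach $a$ and $b$ to the leaf $u$ of the resulting tree.

This is the procedure of [A] written recursively. The usual weight is $\lambda=\frac12$, but we allow $\lambda$ to be chosen in any way at each step.

### 4.2. *Reduction to One Step*

THEOREM 1. *Suppose that the selection rule picks a pair of neighbors of $T$ whenever its input is nearly additive for a weighted binary tree $T$ with at least four leaves. Then the method returns the true topology on every nearly additive input.*

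PROOF. We use induction on $n$, the case $n=3$ being trivial. For $n\ge4$, the selected leaves $a,b$ are adjacent to a common vertex $w$. Delete $a$ and $b$, rename $w$ as $u$, and add $\lambda D_{aw}+(1-\lambda)D_{bw}$ to the length of the remaining edge at $u$. In the resulting weighted binary tree $T'$ we have $D'_{ux}=\lambda D_{ax}+(1-\lambda)D_{bx}$, and the other distances between leaves are unchanged.

By (1), every entry of $\hat D'-D'$ is a convex combination of entries of $\hat D-D$. Every internal edge of $T'$ is an internal edge of $T$ with the same length. Hence $\hat D'$ is nearly additive for $T'$, and the recursive call returns the topology of $T'$. Attaching $a$ and $b$ to $u$ gives that of $T$. □

## 5. Sattath and Tversky's Method

ADDTREE [ST] selects a pair $i,j$ which maximizes the number of pairs $\{x,y\}\subseteq L-\{i,j\}$ satisfying

$$\hat D_{ij}+\hat D_{xy}<\min(\hat D_{ix}+\hat D_{jy},\ \hat D_{iy}+\hat D_{jx}).\tag{2}$$

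The argument for this method in [A] is already short, and we include it for completeness.

PROOF OF THEOREM 2. Let $n\ge4$. Suppose that an edge separates $i,j$ from $x,y$. With $D$ in place of $\hat D$, each sum on the right of (2) exceeds the left side by twice the distance between $P_{i,j}$ and $P_{x,y}$, and so by at least $2\mu$. Each comparison involves four errors smaller than $\mu/2$, so (2) holds.

Thus neighbors $i,j$ satisfy (2) for every $\{x,y\}$. If $i,j$ are not neighbors, an internal edge separates $i,x$ from $j,y$ for some other leaves $x,y$. Then $\hat D_{ix}+\hat D_{jy}<\hat D_{ij}+\hat D_{xy}$, so (2) fails for this $\{x,y\}$. Hence only neighbors are selected, and Theorem 1 applies. □

## 6. Saitou and Nei's Method

NJ selects a pair which minimizes the score

$$S_{i,j}=(n-2)\hat D_{ij}-\sum_{x\in L}\hat D_{ix}-\sum_{x\in L}\hat D_{jx}.$$

We first write the difference of two scores as a sum over the remaining leaves.

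LEMMA 3. *Let $\{i,j\}$ and $\{a,b\}$ be different pairs of taxa, possibly overlapping, and let $X=L-\{a,b,i,j\}$. Then $S_{i,j}-S_{a,b}=\sum_{x\in X}\hat t(x)$, where*

$$\hat t(x)=(\hat D_{xa}+\hat D_{xb}-\hat D_{ab})-(\hat D_{xi}+\hat D_{xj}-\hat D_{ij}).\tag{3}$$

PROOF. By the definition of the score,

$$-S_{i,j}=2\hat D_{ij}+\sum_{x\ne i,j}(\hat D_{xi}+\hat D_{xj}-\hat D_{ij}).$$

Remove the terms with $x\in X$ from the right side. What remains is $\hat D_{ai}+\hat D_{aj}+\hat D_{bi}+\hat D_{bj}$ if the pairs are disjoint, and the sum of the three distances among the three taxa if they overlap. In either case the remainder is the same for $-S_{a,b}$, so it cancels in the difference. □

LEMMA 4. *Let $\hat D$ be nearly additive for a weighted binary tree with $n\ge4$ leaves. If distinct leaves $i,j$ are not neighbors, then $S_{i,j}>S_{a,b}$ for some neighbors $a,b$.*

PROOF. The path $P=P_{i,j}$ has at least three edges, so it contains an internal edge $e$. Let $A\ni i$ and $B\ni j$ be the sets of leaves on the two sides of $e$. By symmetry we may assume $|A|\le|B|$. By Lemma 1(b) there are neighbors $a,b\in A$. Let $w$ be their common adjacent vertex, let $v$ be the third vertex adjacent to $w$, and put $h=D(v,P)$. The edge $vw$ is internal because $n\ge4$.

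The set $X=L-\{a,b,i,j\}$ contains $B-\{j\}$, so it is nonempty. By Lemma 3 it suffices to show that $\hat t$ has positive mean on $X$. Let $t(x)$ be the expression (3) with $D$ in place of $\hat D$. Every $x\in X$ reaches $P_{a,b}$ through the edge $vw$, so Lemma 1(a) gives

$$t(x)=2\ell(vw)+2\bigl(D_{xv}-D(x,P)\bigr).$$

By the triangle inequality, $D(x,P)\le D_{xv}+h$. Hence

$$t(x)\ge2\mu-2h\qquad\text{for all }x\in X.\tag{4}$$

Suppose that $i\in\{a,b\}$. Then $P$ begins with $i,w,v$, so $h=0$. The two occurrences of $\hat D_{xi}$ in (3) cancel, leaving four entries. Thus $\hat t(x)>t(x)-4\cdot\mu/2\ge0$ for every $x\in X$, as required.

Now suppose that $i\notin\{a,b\}$. Then $P$ avoids $w$, since a path between leaves through $w$ must end at $a$ or $b$. So $e\ne vw$, and $v$ lies on the same side of $e$ as $A$. For $x\in B-\{j\}$, the path from $x$ to $v$ therefore travels $D(x,P)$ to reach $P$, follows a part of $P$ containing $e$, and then travels $h$ to reach $v$. Hence $D_{xv}\ge D(x,P)+\mu+h$, and

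$$t(x)\ge4\mu+2h\qquad\text{for all }x\in B-\{j\}.\tag{5}$$

The larger bound (5) applies to $|B|-1$ leaves of $X$, and there are only $|A|-3$ others. So the mean of $t$ on $X$ is at least the average of the two bounds, which is $3\mu$. Since (3) has six entries, $\hat t(x)>t(x)-6\cdot\mu/2$ for every $x\in X$. The mean of $\hat t$ is therefore positive. □

PROOF OF THEOREM 3. By Lemma 4, on a nearly additive input with at least four taxa, every pair of minimum score is a pair of neighbors. By Theorem 1, NJ returns the true topology. The constant $\frac12$ is optimal by Lemma 2. □

REMARK. The version of NJ in [SK], and the variants BIONJ and UNJ [G2], [G3], subtract from (1) a quantity independent of $x$. This does not affect the selections (compare [G1]). Indeed, adding $c_x+c_y$ to every off-diagonal entry $\hat D_{xy}$ changes every score by the same amount, $-2\sum_x c_x$. Two matrices that differ in this way still do so after the same pair is joined with the same $\lambda$, whether or not a constant is subtracted. So Theorem 3 also covers these versions, with weights in $[0,1]$.
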